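\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\Xd}{\mathcal X_\delta}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\CTR}{C_{\mathrm{TR}}}
\newcommand{\ii}{\mathrm i}
\newcommand{\zz}{\mathbf z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimally Stable Blind Deconvolution from Additional Autocorrelations under Zero Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two signals without common zeros in the $z$-domain can be recovered from their auto- and cross-correlations by a semidefinite program (SDP). For real signals of lengths $N_1,N_2$ and zero separation $\delta$, Walk and Hassibi gave a stability constant that grows like $\delta^{-2N_1N_2}$. We determine, up to an absolute factor, the best worst-case constant that any method can achieve for complex signals of comparable norm, for all lengths and all $0<\delta\le1$. For $N_1=N_2=N/2$ it is $N^{-1}(4/\delta)^{N-3}$. A new SDP without tuning parameters attains it at every noise level. For the least-squares SDP of Walk and Hassibi we show that the exact exponent of $1/\delta$ is $2(N-3)$.
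\end{abstract}

\section{Introduction}

A convolution does not determine its two factors, so blind deconvolution needs side information. In communication this often comes from second-order statistics or from a second channel. Two channels can then be identified if their $z$-transforms have no common zero \cite{TXHK,XLTK}. The same data, two autocorrelations and a cross-correlation, appear in vectorial and polarimetric phase retrieval \cite{RDN,FUCB}, and their ambiguities are classified in \cite{FUCB,UFCB}. An SDP for the noiseless problem was given in \cite{JH,WJPH}.

Walk and Hassibi \cite{WH} studied the least-squares version of this SDP under additive noise. For a normalized real pair of total length $N=N_1+N_2$, their Theorem~3 states that the error is at most
\begin{equation}\label{eq:WH}
48N^3(\delta_-\delta_E^2)^{-N_1N_2}\,|x_{1,0}^3x_{2,N_2-1}|^{-N_1}|x_{2,0}|^{-3N_2}
\end{equation}
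times the norm of the noise. Here $\delta_E$ is the Euclidean distance between the two zero sets, and $\delta_-$ is that distance after one set is reflected in the unit circle. The proof bounds a singular value of a Sylvester matrix by its determinant. Later, Fricain, Hartmann, Ross and Timotin \cite[Thm.~6.3]{FHRT} bounded the inverse Sylvester matrix through the values of each polynomial at the zeros of the other. Inserted in \cite[Thm.~2]{WH}, their estimate gives the order $(\delta_-\delta_E^2)^{-2\max\{N_1-1,N_2-1\}}$, with a factor depending on the lengths and the end coefficients. We know of no better guarantee in terms of zero separation, and of no lower bound.

In this work we find the optimal bound. We measure the separation $\delta$ by a distance on the Riemann sphere that is Euclidean on the closed unit disk. For complex signals of comparable norm, $2\le N_1\le N_2$ and $0<\delta\le1$, the best possible stability constant is, up to an absolute factor,
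\begin{equation}\label{eq:Lambda}
\Lambda=\frac{N^{1/4}}{N_1^{3/4}}\binom{N-4}{N_1-2}\Big(\frac2\delta\Big)^{N-3}.
\end{equation}
Neither $\delta_-$ nor the end coefficients enter. The optimum is attained by an SDP obtained by changing one term of the least-squares objective (Theorems~\ref{thm:TR} and~\ref{thm:minimax}). The unchanged least-squares SDP has a constant $O(\sqrt N\Lambda^2)$, and its doubled exponent $2(N-3)$ is sharp, already over the reals (Theorems~\ref{thm:upper} and~\ref{thm:LSsharp}). The main tool is a two-sided estimate for the smallest singular value of a Sylvester matrix under zero separation (Lemma~\ref{lem:syl}).

\subsection{Notation}

We assume $2\le N_1\le N_2$ and put
\[
n=N_1-1,\qquad m=N_2-1,\qquad D=n+m=N-2,\qquad B=\binom{D-2}{n-1}.
\]
A vector in $\C^{k+1}$ is identified with a polynomial of degree at most $k$, its first entry being the coefficient of $z^k$. A nonzero such polynomial has $k$ zeros, if a drop in degree is counted as zeros at $\infty$. A vector $y=(y_1,y_2)\in\C^{N_1}\times\C^{N_2}=\C^N$ thus has values $y(z)\in\C^2$.

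The sign $\int$ without limits denotes the mean over the unit circle $\T$, with all symbols evaluated at $z\in\T$. We write $|\cdot|$ for the Euclidean or Frobenius norm of a value at $z$. We write $\|\cdot\|$ for the Euclidean norm of a coefficient vector, which equals the $L^2(\T)$ norm, and for the Frobenius norm on $\C^{N\times N}$. The maximum modulus on $\T$ is $\|\cdot\|_\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive \emph{absolute} constants only.

\section{Blind Deconvolution from Correlations via SDP}

Let $x=(p,q)\in\C^N$ be the pair of signals. All stability constants below are invariant under scaling, so we assume $\|x\|=1$. Let $X\mapsto F_X$ be the linear map from $\C^{N\times N}$ to $2\times2$ matrices of Laurent polynomials determined by
\[
F_{yy^*}(z)=y(z)y(z)^*,\qquad z\in\T .
\]
Let $\A(X)\in\C^{4N-4}$ list the coefficients of $F_X$. Then $\A(xx^*)$ consists of the auto- and cross-correlations of $p$ and $q$, as in \cite{WH}. Parseval's identity and the inequality $|y(z)|^2\le N\|y\|^2$ give
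\begin{equation}\label{eq:basic}
\|\A(X)\|^2=\int|F_X|^2,\qquad \tr X=\int\tr F_X,\qquad
\|\A(yy^*)\|=\big\||y|^2\big\|\le\sqrt N\|y\|^2 .
\end{equation}
We call $x$ \emph{co-prime} if $p$ and $q$ are nonzero and have no common zero in $\C\cup\{\infty\}$. The noiseless case is covered by the following known result.

\begin{thm}[\cite{JH,WJPH}]
If $x$ is co-prime and the first and last coefficients of $p$ and $q$ are nonzero, then $xx^*$ is the only $X\succeq0$ with $\A(X)=\A(xx^*)$.
\end{thm}

Its proof uses the dual certificate $W=S^*S$, where
\[
S:\C^N\to\C^{N-1},\qquad Sy=py_2-qy_1,
\]
is the \emph{Sylvester matrix}. For co-prime $x$ it is onto, with kernel $\C x$. Let $\sigma=\sigma(x)$ be the smallest of its $N-1$ nonzero singular values, let $S^+$ be its pseudoinverse, and put $\Pi=I-xx^*$. Then
\begin{equation}\label{eq:W}
W\succeq\sigma^2\Pi,\qquad \sigma\le1,\qquad |Sy|^2=|x|^2|y|^2-|x^*y|^2\quad\text{pointwise on }\T .
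\end{equation}
The second statement holds because $\tr W=N_2\|p\|^2+N_1\|q\|^2\le N-1$. The third is Lagrange's identity.

\section{Stability Analysis in the Complex Case}

We observe $b=\A(xx^*)+e$ with arbitrary noise $e\in\C^{4N-4}$. The \emph{least-squares SDP} of \cite{JH,WH} is
\begin{equation}\label{eq:LS}
\min_{X\succeq0}\ \|\A(X)-b\| .
\end{equation}
Its squared objective has the quadratic term $\int|F_X|^2$. Replacing the Frobenius norm of $F_X(z)$ by its trace gives the \emph{squared-trace SDP}
\begin{equation}\label{eq:TR}
\min_{X\succeq0}\ \Phi(X),\qquad \Phi(X)=\|\tr F_X\|^2-2\re\langle b,\A(X)\rangle+\|b\|^2 .
\end{equation}
Here $\tr F_X$ is the sum of the two lifted autocorrelations, aligned at lag zero. The function $\Phi$ is a convex quadratic, and $\Phi(yy^*)=\|\A(yy^*)-b\|^2$. By \eqref{eq:basic} both objectives are coercive on the cone, so both minima are attained. The gap between trace and Frobenius norm of the whole matrix $X$ is used as a nonconvex penalty in \cite{YX}. Here the gap is used at each frequency, and convexity is kept.

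Let $\CLS(x)$ and $\CTR(x)$ be the smallest constants $C$ such that, for every $e$, every solution $\hat X$ of \eqref{eq:LS}, respectively \eqref{eq:TR}, satisfies
\[
\|\hat X-xx^*\|\le C\|e\| .
\]

\subsection{Stability of the Least-Squares SDP}

As in \cite{DH,WH}, we split the error along the tangent space at $xx^*$. We then estimate both parts pointwise on $\T$.

\begin{thm}\label{thm:LS}
For every co-prime $x$ we have $\CLS(x)\le6\sqrt N/\sigma^2$.
\end{thm}

\begin{proof}
Put $H=\hat X-xx^*$, $\epsilon(z)=|F_H(z)|$ and $\eta=\|\epsilon\|=\|\A(H)\|$. Since $xx^*$ is feasible, $\eta\le2\|e\|$. Write
\[
H=a\,xx^*+hx^*+xh^*+Y,\qquad Y=\Pi\hat X\Pi=\sum_{k=1}^{N-1}y^{(k)}y^{(k)*},
\]
with $a$ real and $h,y^{(k)}\perp x$. On $\T$ the row vector $s=(-q,p)$ satisfies $sx=0$ and $|s|=|x|>0$. Hence, pointwise,
\[
sF_Hs^*=\sum_k|Sy^{(k)}|^2,\qquad sF_Hx=|x|^2Sh+\sum_k(Sy^{(k)})\,y^{(k)*}x .
\]
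Both left sides have modulus at most $|x|^2\epsilon$. With Cauchy--Schwarz we get
\begin{equation}\label{eq:pointwise}
\sum_k|Sy^{(k)}|^2\le|x|^2\epsilon,\qquad
|Sh|\le\epsilon+\Big(\epsilon\sum_k|y^{(k)}|^2\Big)^{1/2}.
\end{equation}
Let $\tau=\sqrt N\eta/\sigma^2$. Since $N\ge4$ and $\sigma\le 1$, we have $\eta\le\eta/\sigma\le\tau/2$. Integrating the first inequality and using \eqref{eq:basic} and \eqref{eq:W} gives $\tr Y\le\tau$. The second then gives
\[
\sigma\|h\|\le\eta+(\eta\sqrt N\tr Y)^{1/2}\le\eta+\sigma\tau,
\]
so $\|h\|\le3\tau/2$. Finally $|a+\tr Y|=|\tr H|\le\sqrt2\eta$, so $|a|\le(1+1/\sqrt2)\tau$. Therefore $\|H\|^2=a^2+2\|h\|^2+\|Y\|^2\le9\tau^2$.
\end{proof}

\begin{remark}
The bound of \cite[Thm.~2]{WH} is for real signals and exceeds $46N^3/(\sigma^2\sigma_-)$, where $\sigma_-\le1$ is the value of $\sigma$ after $q$ is reversed in time. Theorem~\ref{thm:LS} improves it for every pair.
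\end{remark}

\subsection{Stability of the Squared-Trace SDP}

Although $\Phi$ is computed from the data alone, it contains the unknown dual certificate as a penalty. This removes one power of $\sigma$ and the dimension factor.

\begin{thm}\label{thm:TR}
For every co-prime $x$ we have $\CTR(x)\le2/\sigma$. If moreover $\|e\|<\sigma^2/(3\sqrt N)$, then every solution of \eqref{eq:TR} equals $\hat x\hat x^*$ for a global minimizer $\hat x$ of $y\mapsto\|\A(yy^*)-b\|$.
\end{thm}

\begin{proof}
Put $F=F_{\hat X}$, $H=\hat X-xx^*$ and
\[
R^2=\int\big((\tr F)^2-2x^*Fx+|x|^4\big).
\]
Since $F(z)\succeq0$, we have $\tr F\ge|F|$ and thus $R\ge\|\A(H)\|$. Expanding $\Phi$ gives
\[
0\ge\Phi(\hat X)-\Phi(xx^*)=R^2-2\re\langle e,\A(H)\rangle\ge R^2-2\|e\|R ,
\]
so $R\le2\|e\|$. On the other hand, by \eqref{eq:W},
\begin{equation}\label{eq:R}
R^2=\int(\tr F-|x|^2)^2+2\int(|x|^2\tr F-x^*Fx)=\|\tr F_H\|^2+2\tr(W\hat X).
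\end{equation}
Using $\|\tr F_H\|\ge|\tr\hat X-1|$ and $\sigma\le1$, we conclude that
\[
\frac{R^2}{\sigma^2}\ge(\tr\hat X-1)^2+2(\tr\hat X-x^*\hat Xx)=(\tr\hat X)^2-2x^*\hat Xx+1\ge\|H\|^2 .
\]
This proves the first claim.

For the second, let the Hermitian matrix $Z$ be half the gradient of $\Phi$ at $\hat X$. Optimality gives $Z\succeq0$ and $Z\hat X=0$. By \eqref{eq:basic} and \eqref{eq:R}, every nonzero $y\perp x$ satisfies
\[
y^*Zy=\|Sy\|^2+\int|y|^2\tr F_H-\re\langle e,\A(yy^*)\rangle\ge(\sigma^2-3\sqrt N\|e\|)\|y\|^2>0 .
\]
So $Z$ has rank at least $N-1$, and $\hat X$ has rank at most one. On such matrices $\Phi$ is the squared residual.
\end{proof}

\section{Optimal Stability Bounds via Zero Separation}

Let $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_m$ be the zeros of $p$ and $q$. We use the distance
\[
d(\alpha,\beta)=\frac{|\alpha-\beta|}{\max\{1,|\alpha|\}\max\{1,|\beta|\}},
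\]
extended to $\infty$ by continuity. It is invariant under $z\mapsto1/z$, that is, under time reversal of both signals. For $0<\delta\le1$ we call $x$ \emph{$\delta$-separated} if $d(\alpha_i,\beta_j)\ge\delta$ for all $i,j$. Each signal may have multiple zeros. Let $\Xd$ be the set of $\delta$-separated unit vectors $x$ with $\|p\|,\|q\|\ge1/2$.

\subsection{Universal Upper Bounds}

The following lemma is proved in Appendix~\ref{app:syl}.

\begin{lem}\label{lem:syl}
Let $\|x\|=1$ and $0<\delta\le1$.
\begin{itemize}
\item[(a)] If $x$ is $\delta$-separated, then $1/\sigma\lesssim\Lambda/\min\{\|p\|,\|q\|\}$.
\item[(b)] Let $p$ and $q$ be multiples of $(z-\alpha)^n$ and $(z-1)^m$ of equal norm, where $\alpha=e^{\ii\theta}$, $0<\theta\le\pi/3$ and $|\alpha-1|=\delta$. Then $1/\sigma\gtrsim\Lambda$.
\item[(c)] If the first coefficients $p_0,q_0$ are nonzero and $|\alpha_i-\beta_j|\ge\delta_E>0$ for all $i,j$, then
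$1/\sigma\le\sqrt N\,(4+4/\delta_E)^{N-3}|p_0q_0|^{-2}$.
\end{itemize}
\end{lem}

\begin{thm}\label{thm:upper}
If $x$ is $\delta$-separated, then
\[
\CTR(x)\lesssim\frac{\Lambda}{\min\{\|p\|,\|q\|\}},\qquad
\CLS(x)\lesssim\frac{\sqrt N\Lambda^2}{\min\{\|p\|,\|q\|\}^2}.
\]
Under the hypotheses of Lemma~\ref{lem:syl}(c),
\begin{equation}\label{eq:euclid}
\CTR(x)\le\frac{2\sqrt N\,(4+4/\delta_E)^{N-3}}{|p_0q_0|^{2}},\qquad
\CLS(x)\le\frac{6N^{3/2}(4+4/\delta_E)^{2(N-3)}}{|p_0q_0|^{4}} .
\end{equation}
\end{thm}

\begin{proof}
Insert Lemma~\ref{lem:syl}(a) and (c) in Theorems~\ref{thm:LS} and~\ref{thm:TR}.
\end{proof}

\begin{remark}
The second bound in \eqref{eq:euclid} concerns the same program and the same separation as \eqref{eq:WH}. The exponent of $1/\delta_E$ falls from $2N_1N_2$ to $2(N-3)$, the exponents of the first coefficients no longer grow with the lengths, and $\delta_-$ is gone.
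\end{remark}

\subsection{Optimality among All Methods}

Let $C_*(\delta)$ be the infimum of all $C$ for which some map $\mathcal R:\C^{4N-4}\to\C^{N\times N}$ satisfies
\[
\|\mathcal R(\A(xx^*)+e)-xx^*\|\le C\|e\|\qquad\text{for all }x\in\Xd\text{ and all }e .
\]
The map is arbitrary and may depend on $\delta$. Our main result is the following.

\begin{thm}[Optimal stability]\label{thm:minimax}
For all $2\le N_1\le N_2$ and all $0<\delta\le1$,
\[
C_*(\delta)\ \asymp\ \sup_{x\in\Xd}\CTR(x)\ \asymp\ \Lambda .
\]
The lower bound holds even if both autocorrelations are known without noise. For $N_1=N_2$ we have $\Lambda\asymp N^{-1}(4/\delta)^{N-3}$.
\end{thm}

\begin{proof}
The last statement follows from Stirling's formula. By Theorem~\ref{thm:upper} it remains to show $C_*(\delta)\gtrsim\Lambda$. Take $x$ of the form in Lemma~\ref{lem:syl}(b), but with $|\alpha-1|=\delta'\in(\delta,2)$.

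All zeros lie on $\T$, so on $\T$ the quotients $p/\bar p$ and $q/\bar q$ are unimodular multiples of $z^n$ and $z^m$. Hence
\[
Jy=\big((p/\bar p)\,\bar y_1,\ (q/\bar q)\,\bar y_2\big)
\]
is an antilinear isometric involution of $\C^N$. It satisfies $Jx=x$ and $|SJy|=|Sy|$ on $\T$, so it preserves the eigenspace of $W$ for $\sigma^2$. For nonzero $y$ in that space, $y+Jy$ or $\ii y$ is a nonzero fixed vector. So there is a unit vector $y\perp x$ with $\|Sy\|=\sigma$ for which $y_1/p$ and $y_2/q$ are real on $\T$.

For small $t>0$ the vectors $x_\pm=(x\pm\ii ty)/\sqrt{1+t^2}$ lie in $\Xd$, by continuity of the zeros. Put
\[
H=x_+x_+^*-x_-x_-^*=\frac{2\ii t}{1+t^2}(yx^*-xy^*).
\]
We have $\|yx^*-xy^*\|=\sqrt2$. The matrix $y(z)x(z)^*-x(z)y(z)^*$ has zero diagonal, and its off-diagonal entries have modulus $|pq|\,|y_1/p-y_2/q|=|Sy|$. Thus $x_+$ and $x_-$ have the same autocorrelations, and $\|\A(H)\|=\sigma\|H\|$.

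Applying $\mathcal R$ to the midpoint of the two data vectors gives $\|H\|\le C\|\A(H)\|$, so $C\ge1/\sigma$. Let $\delta'\downarrow\delta$, and use the continuity of $\sigma$ and Lemma~\ref{lem:syl}(b).
\end{proof}

\subsection{Sharpness for the Least-Squares SDP}

The next theorem shows that the change of objective was necessary. Put
\[
\Theta=\max_{0\le\rho\le1}(1+\rho)^D(1-\rho)^n=\Big(\frac{2D}{D+n}\Big)^D\Big(\frac{2n}{D+n}\Big)^n .
\]

\begin{thm}\label{thm:LSsharp}
(i) For every $0<\delta\le1$ there is a real $x\in\Xd$ with $\CLS(x)\ge B^2\delta^{-2(N-3)}$.

(ii) There is an absolute constant $c$ such that, for all sufficiently small $\delta$ (depending on $N$),
\[
N^{-c}B^2\Theta^2\le\delta^{2(N-3)}\sup_{x\in\Xd}\CLS(x)\le N^cB^2\Theta^2 .
\]
For $N_1=N_2$ the supremum is therefore $\big(128/(27\delta^2)\big)^{N-3}$, up to a factor polynomial in $N$.
\end{thm}

\begin{proof}
Fix $0\le\rho<1$. Put $P=(z-\rho)^n$, $Q=(z-\rho+\delta)^m$ and $x=(P/\|P\|,Q/\|Q\|)/\sqrt2\in\Xd$. For $t>0$ let $G$ be the $2\times2$ polynomial matrix with columns $x$ and $(0,\sqrt t)$. On $\T$ we have $GG^*=F_{xx^*}+\operatorname{diag}(0,t)$, and $\det G=\sqrt t\,p$.

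We reflect the zeros of $\det G$, as is customary in spectral factorization. Multiply $G$ on the right by a real rotation so that its first column vanishes at $\rho$. Then multiply that column by $(1-\rho z)/(z-\rho)$. This preserves $GG^*$ on $\T$, the degree bounds and the reality of the coefficients. After $n$ such steps and a last rotation, the columns $u_t,v_t\in\mathbb R^N$ are orthogonal, $\|u_t\|\ge\|v_t\|$, and
\[
\det G=\sqrt t\,f,\qquad f=(1-\rho z)^n/(\sqrt2\|P\|).
\]
The matrix $X_t=u_tu_t^*+v_tv_t^*$ solves \eqref{eq:LS} with zero residual, for a noise vector whose only nonzero entry is $t$. Its second largest eigenvalue is $\|v_t\|^2$, so
\[
\|v_t\|^2\le\|X_t-xx^*\|\le\CLS(x)\,t .
\]
As $\CLS(x)$ is finite, along some sequence $t\to0$ the pair $(u_t,v_t/\sqrt t)$ converges to $\pm(x,y)$, where $Sy=f$ and $\|y\|^2\le\CLS(x)$. The equation $Sy=f$ fixes the first $n$ Taylor coefficients of $y_1$ at $\rho$:
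\begin{equation}\label{eq:taylor}
y_1\equiv-\frac{\|Q\|}{\|P\|}\,\frac{(1-\rho z)^n}{(z-\rho+\delta)^m}\pmod{(z-\rho)^n}.
\end{equation}
For $\rho=0$ the coefficient of $z^{n-1}$ has modulus $\|Q\|B\delta^{-(D-1)}\ge B\delta^{-(N-3)}$. This proves (i).

For general $\rho$ put $g=(z-\rho)^{n-1}$. The lower Taylor coefficients in \eqref{eq:taylor} are $O(\delta^{-(D-2)})$, so
\[
\liminf_{\delta\to0}\delta^{D-1}\|y_1\|\ge B(1-\rho^2)^n\,\|(z-\rho)^m\|\,\frac{\dist(g,\C P)}{\|P\|}.
\]
The pairs $(g,P)$ and $(g,zg)$ have the same Gram determinant, so $\|P\|\dist(g,\C P)=\|g\|\dist(g,\C zg)$. The last distance is $\|(1-az)g\|$ for some $|a|\le1$. It is at least $\|g\|/n$, because $g\equiv\sum_{k<n}(az)^k(1-az)g$ modulo $z^n$. Moreover $\|P\|\le2\|g\|$ and $\|(z-\rho)^m\|\ge(1+\rho)^m/\sqrt N$. The lower limit is therefore at least $B(1+\rho)^D(1-\rho)^n/(4n\sqrt N)$. Maximizing over $\rho$ gives the lower bound in (ii). The upper bound is proved in Appendix~\ref{app:LS}.
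\end{proof}

\section{Conclusion}

Under a zero separation $\delta$, the unavoidable noise amplification in blind deconvolution with known autocorrelations is \eqref{eq:Lambda}, up to an absolute factor. A convex program attains it without knowing $\delta$ or the noise level. The exponential growth in the dimension is thus a property of the problem, whereas least squares doubles the exponent of $1/\delta$. Two finer questions are not settled here. The lower bound of Theorem~\ref{thm:minimax} uses complex signals, and the optimal constant over the reals may be smaller. For least squares we found the exponential rate in $N$ only as $\delta\to0$, and for fixed $\delta$ our bounds differ by a factor $O(N4^N)$.

\appendices

\section{Singular Value Estimates for the Sylvester Matrix}\label{app:syl}

We solve $Sy=f$ by a sum over lattice paths. For two pure powers and $f=1$ this is the known path proof of the Chaundy--Bullard identity \cite{KS}. See also \cite{BDKSV} for the subresultants of such pairs. For general $f$ we use the classical polar form \cite{Ram}.

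\subsection{Polar Forms}

For $\xi,\xi'\in\C^2$ put $[\xi,\xi']=\xi_1\xi_2'-\xi_2\xi_1'$. Define
\[
\zz=(z,1),\qquad \hat\zeta=\frac{(\zeta,1)}{\max\{1,|\zeta|\}},\qquad \hat\infty=(1,0),\qquad \ell_\zeta(z)=[\zz,\hat\zeta].
\]
Then $|[\hat\alpha,\hat\beta]|=d(\alpha,\beta)$, and Cramer's rule gives
\begin{equation}\label{eq:cramer}
\zz=\frac{\ell_\beta(z)\hat\alpha-\ell_\alpha(z)\hat\beta}{[\hat\alpha,\hat\beta]}.
\end{equation}
The polar form of $f=\sum_{k=0}^Df_kz^k$ is
\[
f[\xi^1,\dots,\xi^D]=\sum_kf_k\mu_k,\qquad
\mu_k=\binom Dk^{-1}\sum_{|I|=k}\ \prod_{i\in I}\xi^i_1\prod_{i\notin I}\xi^i_2 ,
\]
where $I\subset\{1,\dots,D\}$. It is symmetric and multilinear, and $f[\zz,\dots,\zz]=f(z)$.

\begin{lem}\label{lem:polar}
Suppose that all entries of $\xi^1,\dots,\xi^D$ have modulus at most one, and that this list contains $s\ge0$ disjoint pairs with $|[\xi,\xi']|\ge\delta$. Then
$|f[\xi^1,\dots,\xi^D]|\le3\|f\|\sqrt{N/(1+s\delta^2)}$.
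\end{lem}

\begin{proof}
View $\mu_k$ as an expectation over a uniform $k$-set $I$. Let $L$ count the pairs with exactly one member in $I$. Condition on everything except which member of each such pair lies in $I$. These choices are independent and fair. Each contributes a factor $(\xi_1\xi_2'+\xi_2\xi_1')/2$, whose squared modulus is at most $1-\delta^2/4$ by the parallelogram law. By Jensen's inequality, $|\mu_k|^2\le\mathbb E(1-\delta^2/4)^L$.

If $k$ is uniform on $\{0,\dots,D\}$, then $I$ can be generated by drawing $t$ uniformly from $[0,1]$ and including each index independently with probability $t$. Hence
\[
\frac1{D+1}\sum_k|\mu_k|^2\le\int_0^1\Big(1-\frac{t(1-t)\delta^2}2\Big)^sdt\le2\int_0^{1/2}e^{-s\delta^2t/4}dt\le\frac9{1+s\delta^2}.
\]
Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Expansion over Lattice Paths}

Let $x$ be $\delta$-separated. Order the zeros so that $\Delta=d(\alpha_n,\beta_m)$ is the \emph{largest} of the numbers $d(\alpha_i,\beta_j)$. Put $P_i=\ell_{\alpha_1}\cdots\ell_{\alpha_i}$, $Q_j=\ell_{\beta_1}\cdots\ell_{\beta_j}$, $P=P_n$ and $Q=Q_m$. Write $p=c_pP$ and $q=c_qQ$.

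Start from $f[\zz,\dots,\zz]$ in the state $(0,0)$. In the state $(i,j)$, expand one remaining argument $\zz$ by \eqref{eq:cramer}, using $\alpha_{i+1}$ and $\beta_{j+1}$. The term with the factor $\ell_{\alpha_{i+1}}$ moves to $(i+1,j)$, and the other term moves to $(i,j+1)$. Stop when $i=n$, or $j=m$, or $(i,j)=(n-1,m-1)$. Collecting terms gives
\[
f=\sum_{(i,j)\text{ final}}P_iQ_j\,g_{i,j},\qquad \deg g_{i,j}\le k:=D-i-j,
\]
and $k\ge2$ in every final state.

At most $B$ paths reach each final state. Each contributes to $g_{i,j}$ a scalar weight of modulus at most $\delta^{-(D-k)}$, times a value of the polar form. The arguments of that form are $i$ vectors $\hat\beta_l$, $j$ vectors $\hat\alpha_l$, and $k$ copies of $\zz$. They contain $s=\min\{i,j\}\ge n-k$ separated pairs, and $1+n\delta^2\le(1+k)(1+s\delta^2)$. Lemma~\ref{lem:polar} therefore gives
\begin{equation}\label{eq:g}
\|g_{i,j}\|_\infty\lesssim\sqrt k\,\Gamma\|f\|,\qquad \Gamma=B\kappa\,\delta^{-(D-2)},\qquad \kappa=\sqrt{\frac N{1+n\delta^2}} .
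\end{equation}
One more step from the state $(n-1,m-1)$ gives polynomials $u,v$ of degree at most one with
\begin{equation}\label{eq:uv}
g_{n-1,m-1}=\ell_{\alpha_n}v-\ell_{\beta_m}u,\qquad \|u\|_\infty,\|v\|_\infty\lesssim\Gamma\|f\|/\Delta .
\end{equation}
Thus $f=PV-QU$, where
\begin{equation}\label{eq:UV}
U=P_{n-1}u-\sum_{k=2}^nP_{n-k}\,g_{n-k,m},\qquad V=Q_{m-1}v+\sum_{k=2}^mQ_{m-k}\,g_{n,m-k}.
\end{equation}
The vector $y=(U/c_q,V/c_p)\in\C^N$ solves $Sy=f$, so $S^+f=\Pi y$.

Put $\nu_k=\binom{2k}k^{1/2}\asymp2^k(k+1)^{-1/4}$. The coefficients of $P_k$ and $Q_k$ are dominated by those of $(1+z)^k$, so $\|P_k\|,\|Q_k\|\le\nu_k$. Also $\nu_{k-1}\le\nu_k/\sqrt2$. Since $m\asymp N$,
\begin{equation}\label{eq:LG}
\nu_n\nu_m\Gamma\Big(1+\frac1{\delta\sqrt n}\Big)\asymp\nu_n\nu_mB\sqrt{\frac Nn}\,\delta^{-(D-1)}\asymp\Lambda .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:syl}(a)}

Let $\|f\|=1$. By \eqref{eq:g} and the geometric growth of $\nu_k$, the two sums in \eqref{eq:UV} have norms $\lesssim\nu_n\Gamma$ and $\lesssim\nu_m\Gamma$. For the two leading terms we use the freedom to add a multiple of $x$ to $y$.

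Put $\zeta^\circ=\zeta$ if $|\zeta|\le1$, and $\zeta^\circ=1/\bar\zeta$ otherwise. Then $|\ell_\zeta(z)|=|z-\zeta^\circ|$ on $\T$. Also $|\alpha^\circ-\beta^\circ|\le d(\alpha,\beta)$: equality holds for points on the same side of $\T$, and otherwise $d(\alpha,\beta)=|1-\alpha^\circ\overline{\beta^\circ}|$. So every zero $\zeta$ of $p$ or $q$ satisfies $|\zeta^\circ-\alpha_n^\circ|\le2\Delta$.

Choose $z_0\in\T$ with $\alpha_n^\circ=-|\alpha_n^\circ|z_0$, so that $|\ell_{\alpha_n}(z_0)|\ge1$. Replace $(u,v)$ by $(u-t\ell_{\alpha_n},v-t\ell_{\beta_m})$, where $t=u(z_0)/\ell_{\alpha_n}(z_0)$. Then \eqref{eq:uv} still holds, $u(z_0)=0$, and $|v(z_0)|\le|g_{n-1,m-1}(z_0)|\lesssim\Gamma$. Since $u$ and $v$ have degree at most one,
\begin{equation}\label{eq:shift}
|u(z)|,|v(z)|\lesssim\Gamma(1+|z-z_0|/\Delta).
\end{equation}

We claim that for every zero $\zeta$ of $p$ or $q$ and every $k\ge0$,
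\begin{equation}\label{eq:peak}
\|(z-z_0)\ell_\zeta^k\|\lesssim\nu_k\big(\Delta+(k+1)^{-1/2}\big).
\end{equation}
Write $\zeta^\circ=-\rho w$ with $w\in\T$ and $0\le\rho\le1$. If $\rho\le1/2$, the left side is at most $2(3/2)^k$, which suffices. If $\rho>1/2$, then $|w-z_0|\le2|\zeta^\circ-\alpha_n^\circ|/\rho\le8\Delta$, and on $\T$
\[
|\ell_\zeta(z)|^2=(1+\rho)^2-\rho|z-w|^2\le4e^{-|z-w|^2/8}.
\]
Thus $\|(z-w)\ell_\zeta^k\|^2\lesssim4^k(k+1)^{-3/2}$, and \eqref{eq:peak} follows from the triangle inequality.

By H\"older's inequality with the weight $|z-z_0|^2$, the bound \eqref{eq:peak} also holds with $P_k$ or $Q_k$ in place of $\ell_\zeta^k$. With \eqref{eq:shift}, $\Delta\ge\delta$ and $m\ge n$, we obtain
\[
\frac{\|U\|}{\nu_n},\ \frac{\|V\|}{\nu_m}\lesssim\Gamma\Big(1+\frac1{\delta\sqrt n}\Big).
\]
Finally $|c_p|\ge\|p\|/\nu_n$ and $|c_q|\ge\|q\|/\nu_m$. By \eqref{eq:LG}, $\|S^+f\|\le\|y\|\lesssim\Lambda/\min\{\|p\|,\|q\|\}$. \qed

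\subsection{Proof of Lemma~\ref{lem:syl}(b)}

Here $\beta=1$, $P=(z-\alpha)^n$, $Q=(z-\beta)^m$ and $\Delta=\delta$. We first find a polynomial $r$ of degree at most $D-2$ with
\begin{equation}\label{eq:res}
\|r\|=1,\qquad |\Res_\alpha r/(PQ)|\gtrsim\Gamma/\delta .
\end{equation}
Expand all $D-2$ arguments of the polar form of $r$ by \eqref{eq:cramer}. This writes $r/(PQ)$ as a combination of the functions $(z-\alpha)^{i-n}(z-\beta)^{n-2-i}$. Only $i=n-1$ has a nonzero residue at $\alpha$. Indeed, for larger $i$ there is no pole at $\alpha$, and for smaller $i$ it is the only pole and the function is $O(z^{-2})$ at infinity. Hence
\[
|\Res_\alpha r/(PQ)|=B\delta^{-(D-1)}\,\big|r[\underbrace{\hat\beta,\dots,\hat\beta}_{n-1},\underbrace{\hat\alpha,\dots,\hat\alpha}_{m-1}]\big| .
\]
It suffices to show that the coefficients of this functional satisfy $\sum_k|\mu_k|^2\gtrsim\kappa^2$. For $D=2$ this holds because $\mu_0=1$. For $D>2$ we have $|\mu_k|=|\mathbb Ee^{\ii\theta M}|$, where $M$ counts the $\hat\beta$-positions in a uniform $k$-subset of the $D-2$ positions. This hypergeometric variable has variance at most $k(n-1)/(D-2)\le kn/D$. Since $\theta\le\pi\delta/3$,
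\[
|\mu_k|\ge\mathbb E\cos\big(\theta(M-\mathbb EM)\big)\ge1-0.55\,kn\delta^2/D .
\]
So $|\mu_k|\ge0.45$ for at least $\min\{D-1,D/(n\delta^2)\}\gtrsim\kappa^2$ indices. This proves \eqref{eq:res}.

Now put $z_0=-\alpha e^{\ii/(2\sqrt n)}$ and $w_0=-1$, so that $|z_0-w_0|\gtrsim\delta+n^{-1/2}$. Let $f=(z-z_0)(z-w_0)r$, which has $\|f\|\le4$. Take $U,V$ from \eqref{eq:UV}, and put $\phi=U/P$ and $\psi=V/Q$. Then $\psi-\phi=f/(PQ)$, so $\psi(w_0)=\phi(w_0)$. The function $\psi$ is regular at $\alpha$, while $\phi$ has no pole on the sphere other than $\alpha$. The residue theorem for $\phi(z)/((z-z_0)(z-w_0))$ gives
\[
\Res_\alpha\frac r{PQ}=\frac{\phi(z_0)-\phi(w_0)}{z_0-w_0}.
\]
Therefore
\begin{equation}\label{eq:gap}
|\psi(w)-\phi(z)|\gtrsim(\delta+n^{-1/2})\,\Gamma/\delta
\end{equation}
at $(z,w)=(z_0,w_0)$.

By \eqref{eq:UV}, $\phi=u/(z-\alpha)-\sum_{k\ge2}g_{n-k,m}/(z-\alpha)^k$. Recall Bernstein's inequality, $\|g'\|_\infty\le k\|g\|_\infty$ for $\deg g\le k$. Together with \eqref{eq:g} and \eqref{eq:uv}, it gives $|\phi'|\lesssim\Gamma/\delta$ on the arc $\{-\alpha e^{\ii t}:|t|\le1\}$, where $|z-\alpha|\ge3/2$. Likewise $|\psi'|\lesssim\Gamma/\delta$ on $\{-e^{\ii t}:|t|\le1\}$. So there is an absolute $c\in(0,1/2]$ such that \eqref{eq:gap} holds for all $z,w\in\T$ within arc distance $c/\sqrt n$ of $z_0$ and $c/\sqrt m$ of $w_0$, respectively.

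On the first of these arcs $|P|\ge2^n\cos^n(1/(2\sqrt n))\ge\frac78\,2^n$, so it contributes $\gtrsim\nu_n^2$ to $\int|P|^2$. In the same way the second contributes $\gtrsim\nu_m^2$ to $\int|Q|^2$. For $y=(U/c_q,V/c_p)$ consider
\[
K(z,w)=p(z)y_2(w)-y_1(z)q(w)=P(z)Q(w)\big(\psi(w)-\phi(z)\big).
\]
By \eqref{eq:gap} and \eqref{eq:LG}, $\|K\|_{L^2(\T^2)}\gtrsim\Lambda$. The function $K$ does not change when $y$ is replaced by $\Pi y$. Hence $\|K\|_{L^2(\T^2)}\le\|\Pi y\|\le4/\sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:syl}(c)}

Put $R_\zeta=\max\{1,|\zeta|\}$. From $|R_\alpha-R_\beta|\le|\alpha-\beta|$ we get
\[
1/d(\alpha_i,\beta_j)\le(1+1/\delta_E)\min\{R_{\alpha_i},R_{\beta_j}\}^2 .
\]
Continue every path until $i=n$ or $j=m$. There are $\binom Dn\le2^{D-1}$ such paths, each with at most $D-1$ steps. Charge each step to the zero whose linear factor it produces. No zero is charged twice, so the weight of a path has modulus at most
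\[
(1+1/\delta_E)^{D-1}\prod_iR_{\alpha_i}^2\prod_jR_{\beta_j}^2=(1+1/\delta_E)^{D-1}\frac{|c_pc_q|^2}{|p_0q_0|^2}.
\]
For $\|f\|=1$ the polar values are at most $\sqrt N$ on $\T$, since $|\mu_k|\le1$. Also $\|P_i\|_\infty,\|Q_j\|_\infty\le2^{D-1}$. Landau's inequality gives $|c_p|=|p_0|\prod_iR_{\alpha_i}\le\|p\|\le1$, and likewise $|c_q|\le1$. Hence
\[
\|S^+f\|\le\frac{\|U\|+\|V\|}{|c_pc_q|}\le\sqrt N\,(4+4/\delta_E)^{D-1}|p_0q_0|^{-2},
\]
as claimed. \qed

\section{The Least-Squares Constant for Small Separation}\label{app:LS}

We prove the upper bound in Theorem~\ref{thm:LSsharp}(ii). Fix the lengths. In this appendix $a\ll a'$ means $a\le N^ca'$ for an absolute $c$.

Take any sequence of values $\delta\to0$, signals $x\in\Xd$ and matrices $\hat X\succeq0$ with $\hat X\ne xx^*$. Use the notation from the proof of Theorem~\ref{thm:LS}, and put $\gamma=\delta^{D-1}$. It suffices to find a subsequence along which $\limsup\gamma^2\|H\|/\eta\ll B^2\Theta^2$. Define
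\[
f^{(k)}=\frac{Sy^{(k)}}{\sqrt\eta},\qquad \tilde y^{(k)}=\gamma S^+f^{(k)}=\frac{\gamma y^{(k)}}{\sqrt\eta},\qquad
f^{(0)}=\frac{\gamma Sh}\eta,\qquad \tilde h=\gamma S^+f^{(0)}=\frac{\gamma^2h}\eta .
\]
Since $\epsilon\le\sqrt{2N}\eta$ on $\T$, the inequalities \eqref{eq:pointwise} give
\begin{equation}\label{eq:scaled}
|f^{(k)}|\ll|x|\quad(k\ge1),\qquad |f^{(0)}|\ll\gamma+\max_k|\tilde y^{(k)}|\qquad\text{on }\T .
\end{equation}
By Lemma~\ref{lem:syl}(a), $\gamma S^+$ is bounded, and hence so are all these vectors. Pass to a subsequence along which they converge, as do $x$ and its zeros, and $\gamma S^+\to T$. We keep the same symbols for the limits. Because $\|H\|\le\sqrt2\eta+2\tr Y+\sqrt2\|h\|$, it remains to show
\begin{equation}\label{eq:goal}
\|\tilde y^{(k)}\|\ll B\Theta,\qquad \|\tilde h\|\ll B^2\Theta^2 .
\end{equation}

We first identify $T$. After multiplication by $\gamma$, the two sums in \eqref{eq:UV} tend to zero. By \eqref{eq:uv} the leading terms also do, unless $\Delta\to0$. If $T=0$, then \eqref{eq:goal} is trivial. So assume $\Delta\to0$, which means that all zeros tend to one point $\zeta$. Reversing both signals in time preserves $\Xd$ and only permutes the measurements, so we may assume $\rho=|\zeta|\le1$.

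The polynomials $u$ and $v$ in \eqref{eq:uv} are sums of $B$ polar values with the same weights, each of modulus at most $1/\gamma$. Along a further subsequence, $\gamma u$ and $\gamma v$ therefore both tend to $\lambda f[\hat\zeta,\dots,\hat\zeta,\zz]$, where $|\lambda|\le B$ and $\lambda$ does not depend on $f$. This limit equals $\lambda f(\zeta)$ plus a multiple of $z-\zeta$. The second part contributes a multiple of $x$, which $\Pi$ removes. Thus
\[
Tf=f(\zeta)\,w,\qquad w=\frac{\lambda}{c_pc_q}\,\Pi\frac x{z-\zeta}.
\]
Put $\omega(z)=|z-\zeta|/(1+\rho)$, which is at most one on $\T$. The limit signal is $(c_p(z-\zeta)^n,c_q(z-\zeta)^m)$, and both $|c_p|(1+\rho)^n$ and $|c_q|(1+\rho)^m$ lie in $[1/2,\sqrt N]$. Hence, on $\T$,
\[
|x|\ll\omega^n,\qquad |w|\ll B(1+\rho)^D\omega^{n-1}.
\]

A polynomial $f$ with $|f|\le\omega^j$ on $\T$ satisfies $|f(\zeta)|\le(1-\rho)^j$. For $\rho<1$ this is the maximum principle for $f/(1-\bar\zeta z)^j$, and for $\rho=1$ it is immediate. Applying it twice to the limit of \eqref{eq:scaled} gives first
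\[
|\tilde y^{(k)}|=|f^{(k)}(\zeta)|\,|w|\ll B(1+\rho)^D(1-\rho)^n\omega^{n-1}\le B\Theta ,
\]
and then
\[
\|\tilde h\|=|f^{(0)}(\zeta)|\,\|w\|\ll B^2(1+\rho)^{2D}(1-\rho)^{2n-1}.
\]
The last expression is largest at $1-\rho=2(2n-1)/(2D+2n-1)\ge1/(2N)$, so it is at most $2NB^2\Theta^2$. This proves \eqref{eq:goal}. \qed

\end{document}
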